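# Undiscounted Bandits with Multiple Plays and Valuated Matroid Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $k$ repeatable experiments has two known, distinct possible distributions. An unknown set of $m$ experiments is good, $m$ experiments are performed at every stage, and each use of a bad experiment is charged, over an infinite horizon without discounting. Suppose that the costs have a product form, which allows an arbitrary positive price for each experiment, and that the cost-weighted prior satisfies the exchange inequality of a valuated matroid. Then a procedure is optimal if and only if it always selects a set maximizing the weighted posterior probability times a product of constants given by Spitzer series. The Bayes risk is expressed through minima of independent random walks. Keener's theorem is the case $k=2$, $m=1$. For priors of full support, the exchange inequality is necessary if the rule is to be optimal for all experiments and all multiplicative reweightings of the prior. For $m=1$, the condition on the costs is necessary if some index rule is to be optimal for all priors.

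*AMS subject classifications.* Primary 62L05; secondary 62L10, 05B35.

*Key words and phrases.* Sequential design, multiple plays, ladder variables, valuated matroids.

## 1. Introduction and main result

The following problem extends the two-armed bandit of Keener (1985) to many arms and several plays at a time. There are $k$ repeatable experiments. The state of nature $\theta$ is an $m$-element subset (an *$m$-set*) of $\{1,\dots,k\}$, where $1\le m<k$, and its members are called *good*. An outcome of experiment $i$ has distribution $F_i$ if $i\in\theta$ and $G_i$ otherwise. Given $\theta$, all outcomes are independent. The distributions are known and satisfy $F_i\ne G_i$. They are otherwise arbitrary, and need not be mutually absolutely continuous.

At stage $n=1,2,\dots$ a procedure selects an $m$-set $T_n$, using the earlier outcomes and possibly randomization, and performs each experiment in $T_n$ once. When $\theta=S$, each use of an experiment $j\notin S$ costs $c(S,j)>0$. Let $N_j$ be the total number of uses of $j$, let $\pi=\pi_0$ be the prior, and let $\pi_n$ be the posterior after $n$ stages. A procedure $\delta$ is *optimal* if it minimizes the undiscounted risk

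$$r(\delta)=\sum_{S:\,\pi(S)>0}\pi(S)\sum_{j\notin S}c(S,j)\,E_SN_j .$$

Write $S+j$ and $S-i$ for $S\cup\{j\}$ and $S\setminus\{i\}$. We make two assumptions. The first is that, for some positive functions $a$ on $m$-sets and $h$ on $(m+1)$-sets,

$$c(S,j)=a(S)\,h(S+j). \tag{1}$$

The second concerns $v(S)=\pi(S)a(S)$. For all $m$-sets $S,T$ and every $j\in T\setminus S$, there must be an $i\in S\setminus T$ with

$$v(S)\,v(T)\le v(S-i+j)\,v(T+i-j). \tag{2}$$

In the terminology of Dress and Wenzel (1992), $\log v$ is a valuated matroid. Condition (2) holds automatically when $m=1$ or $m=k-1$.

Let $\|\cdot\|$ denote total variation distance, normalized to be at most one, and put

$$W_i=\exp\Big\{-\sum_{n=1}^\infty\frac1n\big(1-\|F_i^n-G_i^n\|\big)\Big\}\in(0,1].$$

These are the constants of Lorden (1977) and Keener (1985). Give each $m$-set the score

$$q_n(S)=\pi_n(S)\,a(S)\prod_{i\in S}W_i .$$

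Finally, let $L_{i,n}$ be the likelihood ratio of $F_i$ to $G_i$ for $n$ outcomes of experiment $i$, with $L_{i,0}=1$. Let $D_1,\dots,D_k$ be independent, with $D_i$ distributed as $1/(W_i\inf_{n\geq0}L_{i,n})$ under $F_i$.

**Theorem 1.** *Assume (1) and (2). A procedure is optimal if and only if, with probability one, $T_{n+1}$ maximizes $q_n$ for every $n\ge0$. The Bayes risk is finite and equals $\sum_{|U|=m+1}h(U)B_U$, where*

$$B_U=E\Big[\sum_{j\in U}v(U-j)D_j-\max_{j\in U}v(U-j)D_j\Big]. \tag{3}$$

Take $k=2$, $m=1$, $h=1$ and $a(\{i\})=c_i$, and write $\xi_n=\pi_n(\{1\})$. The rule then compares $\xi_nc_1W_1$ with $(1-\xi_n)c_2W_2$. This is Theorem 1 of Keener (1985) for informative experiments, and (3) adds that the Bayes risk is $E\min\{\xi_0c_1D_2,\,(1-\xi_0)c_2D_1\}$.

For general $m$, suppose that $c(S,j)=b_j$. This is the usual regret when all good arms have one mean and arm $j$, when bad, falls short of it by $b_j$. Then (1) holds with $a(S)=\prod_{i\in S}b_i^{-1}$ and $h(U)=\prod_{i\in U}b_i$. If $\pi(S)\propto\prod_{i\in S}w_i$, it is optimal to perform the $m$ experiments with the largest indices $w_iW_iL_i/b_i$, where $L_i$ is the current likelihood ratio. If this prior is restricted to the bases of a matroid, such as the spanning trees of a graph, (2) still holds, and the greedy algorithm applied to the same indices gives an optimal selection. Priors that are not of product form also qualify. One may divide the experiments into groups and multiply the prior by a positive log-concave function of the number of good experiments in each group, in the case without a matroid restriction (see Murota, 2003, Chapter 6).

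For $m=1$, Theorem 1 covers every prior and every cost matrix $c_{ij}=a_ih_{ij}$ with $h$ symmetric, and the optimal rule does not involve $h$. For example, take three identically constituted experiments, $c_{ij}=(i-j)^2$, and the prior $(0.45,0.15,0.40)$. The immediate expected costs are $1.75$, $0.85$ and $1.95$, yet experiment 1 is the only optimal first choice. So the comparison of $W_i$ per unit of immediate cost, which is correct for two arms, fails for three. With a small discount factor, experiment 2 would be optimal here. Hence Theorem 1, unlike Keener's theorem, does not pass to discounted costs by replacing the $W_i$ with their discounted versions.

Condition (2) is unchanged when $\pi(S)$ is multiplied by $\prod_{i\in S}w_i$ with positive $w_i$. Among priors of full support, it is exactly the condition under which the rule is optimal for all experiments and all such reweightings.

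**Theorem 2.** *Assume (1), and suppose that $\pi$ is positive on all $m$-sets but (2) fails. Let every $F_i$ and $G_i$ be point masses at distinct points. Then there are positive $w_1,\dots,w_k$ such that, for the prior proportional to $\pi(S)\prod_{i\in S}w_i$, no procedure that always maximizes $q_n$ is optimal.*

Corollary 1, at the end of Section 2, is a corresponding converse for (1) when $m=1$.

The closest exact results concern one play per stage. Feldman (1962) solved the symmetric two-armed problem, Rodman (1978) extended his solution to many arms of a common type, and Keener (1985) removed the symmetry for two arms. When $m=1$ and the cost depends only on the state, one can make the arms independent by passing to the measure under which all are bad. That case is therefore accessible to the index theorem of Gittins (1979), as in the familiar treatment of search problems (Gittins, Glazebrook and Weber, 2011). Katehakis, Ross and Zhao (2026) use the index theorem to find a good population among independent populations of two types. With multiple plays the index theorem fails in general, and Pandelis and Teneketzis (1999) give a sufficient condition for it in the discounted case. Anantharam, Varaiya and Walrand (1987) obtain asymptotically efficient rules. I know of no earlier exact solution for multiple plays with arbitrary pairs $(F_i,G_i)$.

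Lemma 1 below adapts the prevailing charge argument of Weber (1992), in the amortized form developed by Dumitriu, Tetali and Winkler (2003) and Kleinberg, Waggoner and Weyl (2016). Singla (2018) and Gupta, Jiang, Scully and Singla (2019) combined that argument with matroids. In their models, independent items are examined one at a time until a final selection is made. Here the arms are dependent, $m$ are played together, and play never ends. The additional step is to split the risk according to the $(m+1)$-sets $U$, and to evaluate each part under the impossible state in which all of $U$ is good.

## 2. Proofs

We begin with a single experiment and omit its subscript. Let $P_F$ and $P_G$ govern an i.i.d. sequence of outcomes, and let $f,g$ be densities of $F,G$. Then $L_n\in(0,\infty]$ under $P_F$ and $L_n\in[0,\infty)$ under $P_G$. For an event $A$ determined by the first $n$ outcomes,

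$$P_F(A,\ L_n<\infty)=E_G[L_n;A]. \tag{4}$$

With $\alpha=\int\sqrt{fg}<1$ we have

$$P_F(L_n\le1)+P_G(L_n>1)=1-\|F^n-G^n\|\le\alpha^n,\qquad E_FL_n^{-1/2}=\alpha^n .$$

Thus $W>0$, and $L_n\to\infty$ almost surely under $P_F$.

Call $n\ge0$ a *ladder epoch* if $L_n\le L_l$ for all $l\le n$, and let $\tau$ be the first positive ladder epoch. The Sparre Andersen identity for the random walk $\log L_n$ (Feller, 1971, Section XII.7) states that

$$\sum_{n\ge0}s^nP(\tau>n)=\exp\sum_{n\ge1}\frac{s^n}{n}P(L_n>1),\qquad 0\le s<1 .$$

Infinite steps cause no difficulty: only one sign occurs under each measure, so they can be replaced by $\pm M$, and every coefficient converges as $M\to\infty$. Let $s\uparrow1$, after multiplying by $1-s$ in the case of $P_F$. This gives

$$p:=P_F(\tau=\infty)=\exp\Big\{-\sum_{n\ge1}\frac{P_F(L_n\le1)}n\Big\}>0,\qquad t:=E_G\tau=\exp\sum_{n\ge1}\frac{P_G(L_n>1)}n<\infty .$$

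In particular $p=Wt$.

Under $P_F$, let $J$ be the last ladder epoch, and put $I=L_J=\inf_nL_n$ and $D=1/(WI)$. Let $\zeta\le\infty$ be the first $n$ with $L_n=0$.

**Lemma 1.** *For every stopping time $\sigma$ with values in $\{0,1,\dots,\infty\}$,*

$$E_F[D;\ \sigma=\infty]\ \le\ E_G(\sigma\wedge\zeta)\ \le\ E_F[D;\ \sigma>J].$$

*The first inequality is strict if $E_G(\sigma\wedge\zeta)<\infty$ and $P_F(J<\sigma<\infty)>0$.*

**Proof.** For $1<x<\infty$, let $\tau_x$ be the first $n$ with $xL_n\le1$. Put $p(x)=P_F(\tau_x=\infty)$, $t(x)=E_G\tau_x$ and

$$\nu(x)=\sum_{n\ge0}P_G(n\text{ is a ladder epoch},\ xL_n>1).$$

The time $\tau_x$ is a ladder epoch, and the ladder epochs preceding it are exactly those with $xL_n>1$. Under $P_G$, each of these is followed by a gap of conditional mean $t$. Hence $t(x)=t\nu(x)$.

Decomposing $\{xI>1\}$ according to the value of $J$ and using (4),

$$x\,p(x)=p\sum_{n\ge0}E_G[xL_n;\ n\text{ is a ladder epoch},\ xL_n>1]\ \ge\ p\,\{\nu(x)+x-1\}.$$

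So $\nu(x)<\infty$ and $xp(x)>Wt(x)$.

Suppose for the moment that $\sigma\ge1$. Then $L_\sigma>1$ on $\{\sigma<\tau\}$, and (4) and the Markov property give

$$P_F(\sigma<\infty,\tau=\infty)\ \ge\ E_G[L_\sigma\,p(L_\sigma);\ \sigma<\tau]\ \ge\ W\,E_G[t(L_\sigma);\ \sigma<\tau]=W\,E_G(\tau-\sigma)^+ .$$

The two ends differ whenever the left end is positive. Indeed, either $P_G(\sigma<\tau)=0$ and the right end vanishes, or the second inequality is strict. Subtracting from $p=WE_G\tau$, we obtain

$$P_F(\sigma=\infty,\ \tau=\infty)\le W\,E_G(\sigma\wedge\tau), \tag{5}$$

with strict inequality if $P_F(\sigma<\infty,\tau=\infty)>0$.

Now let $\sigma$ be arbitrary. Let $\Lambda_n$ be the event that $n$ is a ladder epoch and $n<\sigma\wedge\zeta$. Let $\tau^{(n)}$ denote $\tau$ computed from the outcomes after the $n$th. Since $\zeta$, when finite, is a ladder epoch, we have $P_G$-almost surely

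$$\sigma\wedge\zeta=\sum_{n\ge0}1_{\Lambda_n}\min(\sigma-n,\tau^{(n)}). \tag{6}$$

On $\Lambda_n$ we have $0<L_n\le1$. Under $P_F$, on this event, $J=n$ exactly when $\tau^{(n)}=\infty$, and then $D=1/(WL_n)$. Condition on the first $n$ outcomes, apply (5) to the stopping time $\sigma-n\ge1$, and use (4). The result is

$$E_F[D;\ J=n,\ \sigma=\infty]\le E_G[\min(\sigma-n,\tau^{(n)});\ \Lambda_n].$$

This is strict if $P_F(J=n<\sigma<\infty)>0$, because $P_F$ and $P_G$ are equivalent on $\Lambda_n$ as laws of the first $n$ outcomes. Summing over $n$ and using (6) proves the first inequality and the assertion about strictness.

In the same way,

$$E_F[D;\ J=n<\sigma]=(p/W)\,P_G(\Lambda_n)=E_G[\tau^{(n)};\Lambda_n].$$

Summing and using (6) proves the second inequality. ∎

We return to $k$ experiments. A randomized procedure is a mixture of nonrandomized ones, so it suffices to prove both theorems for nonrandomized procedures. We take these to be defined after every history.

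Give each experiment its own infinite sequence of outcomes, of which the $l$th is revealed at its $l$th use. For any set $V\subset\{1,\dots,k\}$, of any size, let $P_V$ make the sequences independent and i.i.d., with law $F_i$ for $i\in V$ and $G_i$ for $i\notin V$. The variables $J_i$, $\zeta_i$ and $D_i$ refer to the $i$th sequence.

By (1),

$$r(\delta)=\sum_{|U|=m+1}h(U)\,r_U(\delta),\qquad r_U(\delta)=\sum_{j\in U}v(U-j)\,E_{U-j}N_j, \tag{7}$$

where terms with $v(U-j)=0$ are omitted. Fix $U$, and put

$$C=\{j\in U:v(U-j)>0\},\qquad Y_j=v(U-j)D_j .$$

If $C$ is empty, then $r_U=B_U=0$, so we assume that it is not.

The number $B_U=E_U[\sum Y_j-\max Y_j]$ is finite. To see this, apply (4) at the first time that $L_n\le x$, which gives $P_F(I\le x)\le x$ and hence $E_FI^{-1/2}\le2$. Finiteness follows from independence and the bound $\sum Y_j-\max Y_j\le\sum_{i<j}(Y_iY_j)^{1/2}$.

Two observations will be used repeatedly.

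- The measures $P_{U-j}$ and $P_U$ differ only in the law of the $j$th sequence.
- If $N_j=n$, altering the $j$th sequence beyond its $n$th term changes none of $T_1,T_2,\dots$. Thus, with the other sequences held fixed, $N_j$ is a stopping time for the $j$th sequence.

The next lemma does not require (2).

**Lemma 2.** *If $r(\delta)<\infty$, then $r_U(\delta)\ge B_U$. The inequality is strict if $T_1$ contains every $j\in U$ that maximizes $v(U-j)/W_j$.*

**Proof.** For $j\in C$, let $A_j$ be the event that $T_n=U-j$ for all large $n$. These events are disjoint. Since the risk is finite, $P_{U-j}(A_j)=1$.

Put $\sigma_j=N_j$ on $A_j$ and $\sigma_j=\infty$ elsewhere. By the second observation, $\sigma_j$ is also a stopping time for the $j$th sequence when the others are fixed. Apply Lemma 1 and integrate over the other sequences to get

$$E_{U-j}N_j=E_{U-j}\sigma_j\ \ge\ E_U[D_j;\ A_j^c]. \tag{8}$$

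At most one $A_j$ occurs, so

$$r_U(\delta)\ \ge\ E_U\sum_{j\in C}Y_j1_{A_j^c}\ \ge\ B_U. \tag{9}$$

Suppose that $T_1$ is as in the second assertion and that equality holds throughout (9). Then, $P_U$-almost surely, $A_j$ occurs for some $j$ that maximizes $Y_j$. The event that $J_i=0$ for all $i\in U$ has positive $P_U$-probability, and on it $Y_i=v(U-i)/W_i$ for every $i\in U$. On this event the maximizer $j$ belongs to $T_1$, so $J_j=0<\sigma_j<\infty$.

Consequently $P_U(J_j<\sigma_j<\infty)>0$ for some $j\in C$. By Lemma 1, (8) is strict for this $j$, which contradicts equality in (9). ∎

**Lemma 3.** *If (2) holds and $\delta$ always maximizes $q_n$, then $r_U(\delta)\le B_U$.*

**Proof.** Let $\ell_n(V)$ be the likelihood under $P_V$ of the outcomes seen in the first $n$ stages. Put

$$Q_n(S)=v(S)\,\ell_n(S)\prod_{i\in S}W_i ,$$

which is proportional to $q_n(S)$. Each experiment belongs to as many of the sets $S,T$ as of the sets $S-i+j,\ T+i-j$. It therefore contributes the same factors to both sides of the exchange inequality, and so $Q_n$ satisfies (2).

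After changing $\delta$ on a null set, we may suppose that $T_{n+1}$ maximizes $Q_n$ after every history.

Let $j\in C$. Under $P_{U-j}$ we have $Q_n(U-j)>0$ for all $n$. Once the likelihood ratio of experiment $j$ vanishes, $Q_n$ is zero on every set containing $j$. Hence $N_j\le\zeta_j$. The second inequality of Lemma 1 now gives

$$r_U(\delta)\le E_U\sum_{j\in C}Y_j\,1\{N_j>J_j\}.$$

It remains to show that, $P_U$-almost surely, $N_j\le J_j$ for some $j$ that maximizes $Y_j$.

Let $N_i(n)$ count the uses of $i$ in the first $n$ stages. Under $P_U$, for $i\in U$,

$$Q_n(U-i)=K_n\,y_{i,n},\qquad K_n=\ell_n(U)\prod_{l\in U}W_l>0,\qquad y_{i,n}=\frac{v(U-i)}{W_iL_{i,N_i(n)}}\le Y_i .$$

For $i\in C$, the equality $y_{i,n}=Y_i$ holds if $N_i(n)=J_i$, and it implies $N_i(n)\le J_i$.

Suppose that $N_j>J_j$ for every maximizer $j$ of $Y_j$. Choose a maximizer $j$ whose $(J_j+1)$th use comes last, say at stage $n+1$. Put $T=T_{n+1}$ and $S=U-j$. Then $j\in T\setminus S$, and

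$$Q_n(T)\ge Q_n(S)=K_nY_j>0 .$$

The exchange inequality supplies $i\in S\setminus T$ with

$$Q_n(S)\,Q_n(T)\le Q_n(U-i)\,Q_n(T+i-j)\le Q_n(U-i)\,Q_n(T).$$

Thus $y_{i,n}\ge Y_j$. It follows that $i$ is also a maximizer and that $N_i(n)\le J_i$. Since $i\notin T$, its $(J_i+1)$th use comes after stage $n+1$. This contradicts the choice of $j$. ∎

**Proof of Theorem 1.** By (7) and Lemmas 2 and 3, every procedure that always maximizes $q_n$ is optimal and has risk $\sum h(U)B_U<\infty$.

For the converse, suppose first that $T_1$ does not maximize $q_0$. Among the maximizers, choose $S$ with $|S\cap T_1|$ as large as possible. Take $j\in T_1\setminus S$ and put $U=S+j$.

Since $q_0(U-i)$ is proportional to $v(U-i)/W_i$ as $i$ ranges over $U$, an $i$ that maximizes this ratio makes $U-i$ a maximizer of $q_0$. Such an $i$ must lie in $T_1$, for otherwise $|(U-i)\cap T_1|=|S\cap T_1|+1$. By Lemma 2, either the risk is infinite, or $r_U(\delta)>B_U$ and all the other lower bounds hold. In both cases $\delta$ is not optimal.

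Given the first $n$ stages, the remaining problem is the original one with prior $\pi_n$. As in Lemma 3, $\pi_na$ satisfies (2). Suppose that $\delta$ has finite risk and that, on an event of positive probability, $T_{n+1}$ fails to maximize $q_n$. By the case just treated, switching to the maximizing rule on that event strictly lowers the risk. ∎

**Proof of Theorem 2.** We use the local exchange theorem (Murota, 2003, Theorem 6.4). For a function positive on all $m$-sets, it says that (2) holds as soon as it holds for all pairs with $|S\setminus T|=2$.

There are therefore an $(m-2)$-set $H$ and four further experiments, labelled $1,2,3,4$, such that

$$v_{12}v_{34}>\max(v_{13}v_{24},\ v_{14}v_{23}).$$

Here $H_{ij}=H+i+j$ and $v_{ij}=v(H_{ij})$.

Choose $z$ with $v_{14}v_{23}/(v_{12}v_{34})<z<1$, and set

$$w_2=\frac1{w_1v_{12}},\qquad w_3=\frac1{w_1v_{13}},\qquad w_4=\frac z{w_1v_{14}} .$$

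Define $u(H_{ij})=u_{ij}=w_iw_jv_{ij}$ on these six sets, and $u=0$ on all other $m$-sets. For large $w_1$,

$$u_{12}=u_{13}=1>u_{14}>u_{34}>\max(u_{23},u_{24}).$$

We first compute $r_U$ and $B_U$ with $u$ in place of $v$. One use now reveals whether an experiment is good, so $W_i=D_i=1$.

Let $\delta_0$ begin with $H_{13}$ and thereafter select, among the $m$-sets consistent with the outcomes, one with the largest $u$. In every state it uses each bad experiment at most once. In the six states $H_{ij}$ it uses nothing outside $H\cup\{1,2,3,4\}$. Moreover:

- in state $H_{13}$ it never uses 2 or 4;
- in state $H_{12}$ it never uses 4;
- in state $H_{34}$ it never uses 2.

So for each $U$ with $C$ nonempty there is a maximizer $j$ of $u(U-j)$ that is never used in state $U-j$. Hence $r_U(\delta_0)\le B_U$ for all $U$.

Next let $\delta$ be any procedure that begins with $H_{12}$ and, in every state, uses each bad experiment at most once. Lemma 2 gives $r_U(\delta)\ge B_U$ for all $U$.

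Consider $U_0=H\cup\{2,3,4\}$, for which $B_{U_0}=u_{23}+u_{24}$. In state $H_{34}$, $\delta$ uses experiment 2. The states $H_{23}$ and $H_{24}$ produce the same outcomes until 3 or 4 is used. So $\delta$ either uses 4 in state $H_{23}$ or uses 3 in state $H_{24}$. Therefore

$$r_{U_0}(\delta)\ge u_{34}+\min(u_{23},u_{24})=B_{U_0}+\eta,\qquad \eta=u_{34}-\max(u_{23},u_{24})>0 .$$

Finally, replace $w_2$ by $(1+\varepsilon)w_2$. Give the members of $H$ weight $1/\varepsilon$, and give the experiments outside $H\cup\{1,2,3,4\}$ weight $\varepsilon$. The function

$$v_\varepsilon(S)=\varepsilon^{m-2}\,v(S)\prod_{i\in S}w_i$$

is positive and tends to $u$ as $\varepsilon\downarrow0$. For small $\varepsilon$ its only maximizer is $H_{12}$.

For the corresponding prior, any procedure that always maximizes $q_n$ is one of the procedures $\delta$ just considered. All the expectations $E_SN_j$, $j\notin S$, are at most one for both $\delta$ and $\delta_0$. Thus, computing (7) with $v_\varepsilon$,

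$$r(\delta)-r(\delta_0)\ge h(U_0)\,\eta-o(1)$$

uniformly in $\delta$. Normalizing the prior multiplies both risks by the same positive constant, so a small $\varepsilon$ gives the required weights. ∎

We close with the role of (1) when $m=1$. Write $c_{ij}=c(\{i\},j)$, and specify the prior by nonnegative weights $w_1,\dots,w_k$, not all zero and not necessarily normalized. An *index rule* gives each experiment $i$ an index depending only on $i$, $w_i$ and the outcomes of $i$. It performs the experiment with the largest index, breaking ties in a fixed order. The relevant condition is Kolmogorov's criterion for reversibility:

$$c_{ij}c_{jl}c_{li}=c_{ji}c_{lj}c_{il}\qquad\text{for all distinct } i,j,l. \tag{10}$$

If (10) holds, put $a_1=1$ and $a_i=c_{i1}/c_{1i}$ for $i>1$. Then $c_{ij}/a_i$ is symmetric, so (1) holds. By Theorem 1, the indices $w_ia_iW_iL_i$ give an optimal rule.

If (10) fails, we may label the experiments so that $c_{12}c_{23}c_{31}=\rho^3c_{21}c_{32}c_{13}$ with $\rho>1$. There are then positive $w_1,w_2,w_3$ satisfying

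$$w_ic_{ij}W_i=\rho\,w_jc_{ji}W_j\qquad\text{for }(i,j)=(1,2),\ (2,3),\ (3,1).$$

For one of these pairs, keep the weights $w_i,w_j$ and set all the others to zero. Costs in states of prior probability zero are irrelevant, so we may suppose that (1) holds with $a_i=c_{ij}$ and $a_j=c_{ji}$. Theorem 1 then shows that $i$ is the only optimal first choice. An index rule optimal for all weights would thus initially rank 1 above 2, 2 above 3, and 3 above 1, which is impossible. We have obtained the last result.

**Corollary 1.** *Let $m=1$, and fix any experiments with $F_i\ne G_i$ and any positive costs $c_{ij}$, $i\ne j$. In the undiscounted problem, some index rule is optimal for all prior weights if and only if (10) holds. In that case $w_ia_iW_iL_i$ is such an index.*

## References

Anantharam, V., Varaiya, P. and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays. Part I: I.I.D. rewards. *IEEE Trans. Automat. Control* **32** 968–976.

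Dress, A. W. M. and Wenzel, W. (1992). Valuated matroids. *Adv. Math.* **93** 214–250.

Dumitriu, I., Tetali, P. and Winkler, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.* **16** 604–615.

Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices (with discussion). *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

Gittins, J., Glazebrook, K. and Weber, R. (2011). *Multi-armed Bandit Allocation Indices*, 2nd ed. Wiley, Chichester.

Gupta, A., Jiang, H., Scully, Z. and Singla, S. (2019). The Markovian price of information. arXiv:1902.07856.

Katehakis, M. N., Ross, S. M. and Zhao, T. (2026). Finding a population having the better distribution: Theory and sequential search. arXiv:2612.41060.

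Keener, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* **13** 418–422.

Kleinberg, R., Waggoner, B. and Weyl, E. G. (2016). Descending price optimally coordinates search. In *Proc. ACM Conference on Economics and Computation*.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* **5** 1–21.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

Pandelis, D. G. and Teneketzis, D. (1999). On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. *Math. Methods Oper. Res.* **50** 449–461.

Rodman, L. (1978). On the many-armed bandit problem. *Ann. Probab.* **6** 491–498.

Singla, S. (2018). The price of information in combinatorial optimization. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1711.00405.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.
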